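# The Monotone Parallel Complexity of Approximating Positive Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive Linear Programming (PLP) is P-complete, but it can be approximated in NC to within any constant ratio greater than 1. Its optimum is a monotone function of the data. We determine how well it can be approximated in parallel by *monotone* circuits, with no limit on the number of gates and no complexity assumption.

For 0/1 covering programs with $n$ constraints and $m$ variables, where $n^3\le m\le n^{O(1)}$, the monotone depth needed for a ratio $2\le\alpha\le n$ is $n/\alpha$, up to factors polylogarithmic in $n$. For the packing program of Maximum Matching in bipartite graphs, it is $\Theta(n/\alpha^2+\log n)$ for every $1\le\alpha\le n$. This extends to all ratios the linear bound of Raz and Wigderson for the exact problem. We also show that, for every fixed $\delta>0$, approximating $n\times n$ covering programs to within $n^{1-\delta}$ requires monotone circuits of size $2^{n^{\Omega(1)}}$, whatever their depth.

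## 1 Introduction

A positive linear program is a packing or covering program with non-negative data. Luby and Nisan [9] showed that its optimum can be approximated to within $1+\epsilon$ in parallel time polynomial in $1/\epsilon$ and in the logarithm of the input size. Two standard applications are the fractional relaxation of Set Cover and the size of a maximum matching in a bipartite graph. Trevisan and Xhafa [16] found one limit to this algorithm: solving PLP exactly is P-complete, so the error cannot be removed unless P=NC. Lower bounds in an oracle model were recently given by Diakonikolas and Kornowski [3].

In this paper we study a different limit. Adding an element to a set can only make covering easier, and adding an edge can only enlarge a maximum matching. The algorithm of [9] nevertheless uses non-monotone operations. We ask what ratio a fast parallel algorithm can reach without them.

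The monotone complexity of *exact* matching has a long history. Razborov [13] proved a superpolynomial size bound, which Cavalar, Göös, Riazanov, Sofronova and Sokolov [2] raised to $2^{n^{1/3-o(1)}}$.¹ Raz and Wigderson [12] proved the optimal depth bound $\Omega(n)$. Their proof bounds the randomized communication needed to find an edge of one player's matching that avoids the other player's vertex set. This approach cannot handle a constant ratio $\alpha>1$, because a random edge of the matching is then a correct answer with probability at least $1-1/\alpha$.

We show that the depth is still linear at every constant ratio, and we find its dependence on the ratio. For bipartite graphs with $n$ vertices on each side it is

$$\Theta(n/\alpha^2+\log n)$$

(Theorem 4). For covering programs with $n$ constraints and $m\ge n^3$ variables, and for $2\le\alpha\le n$, it lies between

$$\Omega\!\left(\frac{n}{\alpha\log^3\alpha}\right)\qquad\text{and}\qquad O\!\left(\frac n\alpha\log n\log m\right)$$

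(Theorem 9). The optimum of a feasible program of this kind is between $1$ and $n$. Hence monotone circuits of polylogarithmic depth improve on the trivial ratio by at most a polylogarithmic factor, whereas circuits with negations reach $1+\epsilon$. For square programs we prove a lower bound on size as well (Theorem 12).

Like Raz and Wigderson, we relabel the input at random, so that a deterministic protocol returns all symmetric answers with equal probability. The new step is to use the fact that these probabilities are *exactly* equal. They then satisfy an identity that forces some high-order difference to be large, while a short protocol makes all such differences small.

Several tools come from earlier work. Signed weightings of rectangles appear in [5], and the norm we use is standard in communication complexity [8]. Lemma 6 is a case of Sherstov's pattern matrix calculation [15]. Evaluating a counting identity at an impossible point is an idea from proof complexity (see Grigoriev [4]), and Pitassi and Robere [10] obtained monotone bounds from related algebraic degree bounds. Section 4 uses the method of approximations [1, 13] with a weighted form of Rossman's sunflowers [14].

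¹ We also recall, but could not check, an announcement by A. Rao of a size bound of roughly $2^{\sqrt n}$ that tolerates a constant ratio. Such a bound gives depth roughly $\sqrt n$. We do not use it.

### Preliminaries

Throughout, $n\ge2$ and logarithms are in base 2. For $A\in\{0,1\}^{n\times m}$ let

$$\mathrm{cov}(A)=\min\{\mathbf 1^T\mathbf x: A\mathbf x\ge\mathbf 1,\ \mathbf x\ge0\}=\max\{\mathbf 1^T\mathbf y: A^T\mathbf y\le\mathbf 1,\ \mathbf y\ge0\}.$$

The value is $\infty$ if $A$ has a zero row. For a graph $G\subseteq K_{n,n}$, given by its $n^2$ edge indicators, $\mathrm{mat}(G)$ is the size of a maximum matching. It equals the optimum of the fractional matching program and, by König's theorem, the size of a minimum vertex cover.

The decision version of $\alpha$-approximation has a threshold $k\ge1$.

- For covering, we must accept if $\mathrm{cov}(A)\le k$ and reject if $\mathrm{cov}(A)>\alpha k$.
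- For matching, where $k\le n$, we must accept if $\mathrm{mat}(G)\ge k$ and reject if $\mathrm{mat}(G)<k/\alpha$.

A *monotone circuit* has `AND` and `OR` gates of fan-in two, and need not be uniform. The *monotone depth* of $\alpha$-approximation is the least depth that suffices for every $k$, with a separate circuit for each $k$. Size is treated in the same way. We use the fact that threshold functions of $q$ bits have monotone depth $O(\log q)$ [17].

The *weight* of a real function $F(x,y)$ on a finite product set is the minimum of $\sum_i|c_i|$ over all representations

$$F(x,y)=\sum_i c_if_i(x)g_i(y),\qquad |f_i|,|g_i|\le1 .$$

Weight is a norm, and the weight of a pointwise product is at most the product of the weights.

A *selector* assigns to every yes-instance $x$ and no-instance $y$ a position $\sigma(x,y)$ at which $x$ is 1 and $y$ is 0. Its weight is the sum, over all positions $e$, of the weight of the indicator $[\sigma(x,y)=e]$. The next fact is due to Karchmer and Wigderson [6].

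**Fact 1** *A monotone formula with $L$ leaves gives a selector of weight at most $L$. In particular, a monotone circuit of depth $d$ gives one of weight at most $2^d$.*

*Proof:* Walk from the output to a leaf. At an `OR` gate take the first child that accepts $x$, and at an `AND` gate the first child that rejects $y$. Every gate visited accepts $x$ and rejects $y$. The pairs that reach a given leaf form a product set, whose indicator has weight at most 1. □

## 2 The Monotone Depth of Approximate Matching

Fix $\alpha\ge1$, take the threshold $k=n$, and put

$$a=\lceil\alpha\rceil,\qquad b=500a^2,\qquad \rho=\frac1{2a},\qquad j=\left\lfloor\frac{n-1}{b}\right\rfloor .$$

Set aside $j$ disjoint blocks, each with $b$ left and $b$ right vertices. Match the remaining vertices in a fixed way, and let $e_0$ be one of these $n-jb\ge1$ edges. In each block choose a perfect matching, a set of $\rho b$ left vertices and a set of $\rho b$ right vertices. All choices are uniform and independent.

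Let $M$ be the resulting perfect matching of $K_{n,n}$, let $Z$ be the set of chosen vertices, and let $G_Z$ consist of all edges of $K_{n,n}$ that meet $Z$. Then $M$ is a yes-instance. Since $|Z|=jb/a<n/\alpha$, the graph $G_Z$ is a no-instance. Let $U=U(M,Z)$ be the number of edges of $M$ that avoid $Z$.

**Fact 2** *If there is a selector of weight $L$, then $1/U(M,Z)$ has weight at most $L/n^2$.*

*Proof:* Let $\pi$ permute each side uniformly at random. Any two edges of $M$ that avoid $Z$ can be exchanged by a permutation that preserves both $M$ and $Z$. They are therefore selected with the same probability, and

$$\frac1{U(M,Z)}=\Pr_\pi\big[\sigma(\pi M,\pi G_Z)=\pi e_0\big].$$

The right-hand side is an average of indicators. Since $\pi e_0$ is uniform among the $n^2$ positions, their average weight is at most $L/n^2$. □

To show that the weight of $1/U$ is large, we exhibit a function that correlates with it much better than with any product $f(M)g(Z)$. Let $U_i$ count the edges of $M$ in block $i$ that avoid $Z$, and define

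$$H=\prod_{i=1}^j(U_i-\mathsf E\,U_i),\qquad \beta=\rho(1-\rho)\frac b{b-1}.$$

**Lemma 3** *For all $f,g$ with $|f|,|g|\le1$,*

$$\big|\mathsf E[f(M)g(Z)H]\big|\le\left(\frac{\beta}{\sqrt{b-1}}\right)^{j},\qquad\text{while}\qquad \big|\mathsf E[H/U]\big|\ge\frac{(\beta^2(b-1))^j}{n\binom{n-1}{j}} .$$

*Proof:* Consider one block. Let $\mathbf p$ have coordinates $[uv\in M]-1/b$. Let $\mathbf z$ and $\mathbf z'$ have coordinates $[v\in Z]-\rho$ on the left and right side respectively. The coordinates of $\mathbf z$ sum to zero, and so do those of $\mathbf z'$. Hence

$$U_i-\mathsf E\,U_i=\langle\mathbf p,\mathbf z\otimes\mathbf z'\rangle .$$

Let $Q=I-\mathbf 1\mathbf 1^T/b$, a projection of rank $b-1$. Comparing entries gives

$$\mathsf E[\mathbf p\mathbf p^T]=\frac{Q\otimes Q}{b-1},\qquad \mathsf E[\mathbf z\mathbf z^T]=\mathsf E[\mathbf z'\mathbf z'^T]=\beta Q .$$

In particular $\mathrm{Var}\,U_i=\beta^2(b-1)$.

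Taking tensor products over the blocks, we get $H=\langle\mathbf P(M),\mathbf W(Z)\rangle$. The second-moment matrices of $\mathbf P$ and $\mathbf W$ have spectral norms $(b-1)^{-j}$ and $\beta^{2j}$. By Cauchy–Schwarz in each direction,

$$\|\mathsf E[f\mathbf P]\|\le(b-1)^{-j/2},\qquad \|\mathsf E[g\mathbf W]\|\le\beta^j .$$

As $M$ and $Z$ are independent, the first inequality follows.

For the second, let $0\le x\le1$ and let $U_i'$ be an independent copy of $U_i$. For integers $0\le u'<u\le b$ we have $x^{u'}-x^u\ge(u-u')(1-x)x^{b-1}$. Thus

$$-\mathsf E\big[(U_i-\mathsf E\,U_i)x^{U_i}\big]=\tfrac12\mathsf E\big[(U_i-U_i')(x^{U_i'}-x^{U_i})\big]\ge\beta^2(b-1)(1-x)x^{b-1}.$$

Now $U=n-jb+\sum_iU_i$ and $1/U=\int_0^1x^{U-1}dx$. By independence of the blocks,

$$(-1)^j\,\mathsf E[H/U]\ge(\beta^2(b-1))^j\int_0^1(1-x)^jx^{n-1-j}\,dx .$$

The integral equals $1/\big(n\binom{n-1}j\big)$. □

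**Theorem 4** *For $1\le\alpha\le n$, the monotone depth of $\alpha$-approximating $\mathrm{mat}$ is $\Theta(n/\alpha^2+\log n)$. Moreover, a monotone formula that accepts all graphs with a perfect matching, and rejects all graphs with $\mathrm{mat}(G)<n/\alpha$, has at least $n\,2^{n/(2000\alpha^2)-1}$ leaves.*

*Proof:* Let $L$ be the weight of a selector. We have $\binom{n-1}j\le b^j(j+1)^j/j!\le(eb)^j$. Fact 2 and Lemma 3 give

$$L\ \ge\ \frac{n\big(\beta(b-1)^{3/2}\big)^j}{\binom{n-1}j}\ \ge\ n\left(\frac{\rho(1-\rho)\sqrt{b-1}}{e}\right)^j\ \ge\ n\left(\frac{\sqrt{499}}{4e}\right)^j\ \ge\ n2^j .$$

Since $j\ge n/b-1$ and $b\le2000\alpha^2$, both lower bounds follow from Fact 1.

For the upper bound, fix $k$. If $\alpha<8$, check that every set of fewer than $k$ vertices is avoided by some edge. This decides whether $\mathrm{mat}(G)\ge k$ in depth $O(n)$.

If $\alpha\ge8$, keep each vertex independently with probability $p=4/\alpha$, and take the `OR` of the edges between kept vertices. On a yes-instance this test outputs 0 with probability at most $(1-p^2)^k\le e^{-16k/\alpha^2}$. A no-instance has a vertex cover of size less than $k/\alpha$, so there the test outputs 0 with probability at least $(1-p)^{k/\alpha}\ge e^{-8k/\alpha^2}$.

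The two bounds differ by at least $\gamma=e^{-8n/\alpha^2}/n^2$. By Hoeffding's inequality and a union bound over the $2^{n^2}$ graphs, some list of $O(n^2/\gamma^2)$ tests estimates the probability with error less than $\gamma/2$ on every graph. A threshold of these tests solves the problem in depth $O(n/\alpha^2+\log n)$. □

In particular, monotone formulas of polynomial size achieve ratio $\alpha$ if and only if $\alpha=\Omega(\sqrt{n/\log n})$.

## 3 The Monotone Depth of Fractional Covering Problems

Matching becomes easy at ratio $\sqrt n$. To go beyond this ratio we use instances with several kinds of answers, and we replace $1/U$ by an identity in several variables.

Let $2\le\alpha\le n$ and $m\ge n^3$. Let $h$ be the least positive integer with $2^h-1\ge2h\alpha$, so that $h=O(\log\alpha)$ and $2^h=O(\alpha\log\alpha)$. Put

$$s=32h2^h,\qquad j=\left\lfloor\frac{n}{64h^22^h}\right\rfloor-1 .$$

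We assume $j\ge1$, since otherwise the lower bound we want is only a constant.

A *configuration* describes two $n\times m$ matrices $A$ and $B$. Some rows are padding, and are all ones in both matrices. The other rows are treated as follows.

- They are partitioned into *classes* of $s$ rows, and each class has a column of its own. In $A$, each row has a single 1, in the column of its class.
- Some of them are *marked*. Each marked row *owns* $s^2$ columns, and no column has two owners. In $B$, a marked row has ones exactly in the columns it owns, and an unmarked row is all ones.

Thus $\mathrm{cov}(A)$ is at most the number of classes. The marked rows form a packing in $B$, so $\mathrm{cov}(B)$ is at least their number. We allow only the following kinds of class.

- An *empty* class has no marked row, and its column has no owner.
- A *closed* class has exactly one marked row, which owns the column of the class.
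- An *open class of order $i$*, for $0\le i<h$, has exactly $2^i$ marked rows, and its column has no owner.

**Fact 5** *Every position at which $A$ is 1 and $B$ is 0 lies in the column of an open class. Any kind-preserving bijection between the classes of two configurations extends to a permutation of rows and columns that maps one pair of matrices to the other.*

*Proof:* The first claim follows from the definitions. For the second, map the rows and column of each class to those of its image, respecting marks. Map the columns owned by each marked row to those owned by its image. These requirements overlap only at the column of a closed class, where they agree. The remaining columns, and the padding rows, can be matched arbitrarily. □

We will assemble configurations from gadgets that have two states which are hard to tell apart. Let $w$ be a random string in $\{0,1\}^r$. Independently choose uniform $x\in\{0,1\}^{[r]\times[q]}$ and $\mathbf a\in[q]^r$, and set $y_l=x_{l,a_l}\oplus w_l$. Call the joint law of $x$ and $(\mathbf a,y)$ the *pattern distribution* of $w$. Both of its marginals are uniform, and $\|\cdot\|_2$ refers to these marginals.

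**Lemma 6** *Let $\hat w(S)=\mathsf E(-1)^{\sum_{l\in S}w_l}$, and suppose that $\hat w(S)=\hat w'(S)$ whenever $|S|<d$. Then the expectations of $f(x)g(\mathbf a,y)$ under the pattern distributions of $w$ and $w'$ differ by at most $2q^{-d/2}\|f\|_2\|g\|_2$.*

*Proof:* The Fourier expansion of $f$ gives

$$\mathsf E_w[f\mid\mathbf a,y]=\sum_{S\subseteq[r]}\hat w(S)\,\hat f(\{(l,a_l):l\in S\})\,(-1)^{\sum_{l\in S}y_l}.$$

Subtract the same expression for $w'$. By Parseval's identity in $y$, the squared norm of the difference is at most

$$4\sum_{|S|\ge d}\mathsf E_{\mathbf a}\,\hat f(\{(l,a_l):l\in S\})^2 .$$

Each coefficient of $f$ occurs for at most one $S$, and then with probability $q^{-|S|}$. So the expression is at most $4q^{-d}\|f\|_2^2$, and Cauchy–Schwarz completes the proof. □

A *gadget of order $i\ge1$* uses $r=2^i$ and $q=s/2^i$. It has $2s$ rows, indexed by $[r]\times[q]\times\{0,1\}$, and two fixed class columns. The rows $(l,v,x_{l,v})$ form the first class, and the other rows form the second. The marked rows are $(l,a_l,y_l)$ for $l\in[r]$. Each row has $s^2$ further columns reserved for it, which it owns when it is marked.

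- In state 0, $w$ is uniform on $\{0^r,1^r\}$. This gives an open class of order $i$ and an empty class.
- In state 1, $w$ is uniform on a fixed balanced string and its complement. This gives two open classes of order $i-1$.

A *gadget of order 0* uses $r=1$ and $q=s^2$. It has one class, with one fixed marked row, and columns indexed by $[q]\times\{0,1\}$. The marked row owns the columns $(v,x_{1,v})$, and the column of the class is $(a_1,y_1)$.

- In state 0, $w=1$, and the class is open of order 0.
- In state 1, $w=0$, and the class is closed.

In every gadget, one of $x$ and $(\mathbf a,y)$ determines its part of $A$, and the other determines its part of $B$. Apply Lemma 6 with $d=2$ for $i\ge1$ and with $d=1$ for $i=0$. In both cases the difference between the two states of a gadget of order $i$ is a bilinear form of norm at most

$$\lambda_i=2^{i+1}/s .$$

For each $0\le i<h$ we take $j$ independent gadgets of order $i$ and one fixed open class of order $i$, whose column we call $c_i$. All of these use disjoint rows and columns. The numbers of classes and of marked rows are

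$$k=h+j(2h-1)<2h(j+1),\qquad K=(j+1)(2^h-1)>\alpha k .$$

Hence, for every choice of states, $A$ is a yes-instance and $B$ is a no-instance at threshold $k$. The construction fits in an $n\times m$ matrix: it uses $ks\le n$ rows and at most $(n+2j)s^2+k\le4ns^2\le n^3$ columns.

Let $t_i$ be the number of gadgets of order $i$ in state 1, so that $\mathbf t=(t_0,\dots,t_{h-1})\in\{0,\dots,j\}^h$. Set $t_h=0$ and $T_i=(j+1)(2^{h-i}-1)$ for $0\le i\le h$. The number of open classes of order $i$ is

$$N_i(\mathbf t)=1+(j-t_i)+2t_{i+1}=(T_i-t_i)-2(T_{i+1}-t_{i+1}).\tag{1}$$

At the point $t_i=T_i$, which lies outside the grid, there would be no open class and hence no answer for a selector to give. We will extrapolate to this point. Write $\Delta^{\mathbf r}$ for the forward difference taken $r_i$ times in each variable $t_i$.

**Lemma 7** *If there is a selector of weight $L$, then there are functions $P_0,\dots,P_{h-1}$ on $\{0,\dots,j\}^h$ such that*

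$$\sum_i(T_i-t_i)P_i(\mathbf t)=1\qquad\text{and}\qquad|\Delta^{\mathbf r}P_i(\mathbf 0)|\le\frac{3L}m\prod_l\lambda_l^{r_l}$$

*for all $i$ and all $\mathbf t,\mathbf r\in\{0,\dots,j\}^h$.*

*Proof:* Let $\pi$ permute the rows and the columns uniformly at random. Let $F_i(A,B)$ be the probability that $\sigma(\pi A,\pi B)$ lies in column $\pi c_i$. As $\pi c_i$ is a uniform column, $F_i$ has weight at most $L/m$.

By Fact 5, the value of $F_i$ on our configurations depends only on $\mathbf t$. The same fact shows that all open classes of order $i$ are selected with equal probability, and that some open class is always selected. Therefore $\sum_iN_i(\mathbf t)F_i(\mathbf t)=1$. By (1), the required identity holds with $P_i=F_i-2F_{i-1}$, where $F_{-1}=0$.

The difference $\Delta^{\mathbf r}F_i(\mathbf 0)$ is the integral of $F_i(A,B)$ against a product of signed measures. The factor is "state 1 minus state 0" for the first $r_l$ gadgets of each order $l$, and "state 0" for all other gadgets. As bilinear forms, the former have norm at most $\lambda_l$. The latter have norm at most 1, by Cauchy–Schwarz.

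Spectral norms multiply under tensor products. So every $f(A)g(B)$ with $|f|,|g|\le1$ has integral at most $\prod_l\lambda_l^{r_l}$ in absolute value. Thus $|\Delta^{\mathbf r}F_i(\mathbf 0)|\le(L/m)\prod_l\lambda_l^{r_l}$, which gives the bound for $P_i$. □

**Lemma 8** *Every selector for threshold $k$ has weight at least $2^j$.*

*Proof:* For a function $\phi$ on $\{0,\dots,j\}$, let $\tilde\phi$ be its interpolating polynomial of degree at most $j$, and put

$$E_T\phi=\tilde\phi(T)=\sum_{r=0}^j\binom Tr\Delta^r\phi(0).$$

The interpolating polynomial of $(T-t)\phi(t)$ is

$$(T-t)\tilde\phi(t)+\frac{\Delta^j\phi(0)}{j!}\,t(t-1)\cdots(t-j),$$

because the second term vanishes on the grid and cancels the coefficient of $t^{j+1}$. For an integer $T\ge j$ it follows that

$$\big|E_T[(T-t)\phi]\big|\le\frac{T^{j+1}}{j!}\,|\Delta^j\phi(0)| .\tag{2}$$

Apply $E_{T_0}\otimes\dots\otimes E_{T_{h-1}}$ to the identity of Lemma 7. The constant 1 is mapped to 1. In the $i$-th summand use (2) for the variable $t_i$, and use $\sum_r\binom{T_l}r\lambda_l^r\le e^{T_l\lambda_l}$ for every other variable. We obtain

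$$1\le\frac{3L}m\sum_iT_i\,\frac{(T_i\lambda_i)^j}{j!}\prod_{l\ne i}e^{T_l\lambda_l}.$$

By the choice of $s$ we have $T_l\lambda_l\le(j+1)2^{h+1}/s\le j/(8h)$. Also $j!\ge(j/e)^j$ and $\sum_iT_i\le2K\le2n$. Hence

$$1\le\frac{6nL}m\left(\frac{e^{9/8}}8\right)^j\le L\,2^{-j}.\qquad□$$

**Theorem 9** *Let $2\le\alpha\le n$ and $m\ge n^3$. The monotone depth of $\alpha$-approximating $\mathrm{cov}$ on $n\times m$ matrices is $\Omega(n/(\alpha\log^3\alpha))$ and $O((n/\alpha)\log n\log m)$.*

*Proof:* The lower bound follows from Fact 1 and Lemma 8.

For the upper bound, fix any threshold $k$. If $\alpha k\ge n$, it is enough to check that no row is zero. Otherwise let $q=\lceil8k\ln(2n)\rceil$. Accept if some sequence of $q$ columns covers every row at least $q/(2k)$ times. Such a sequence gives a fractional cover of cost $2k\le\alpha k$, so all no-instances are rejected.

A yes-instance has a feasible $\mathbf x$ of cost exactly $k$. Sample $q$ columns independently from $\mathbf x/k$. By Chernoff's bound, each row is covered too few times with probability at most $e^{-q/(8k)}\le1/(2n)$, so a suitable sequence exists.

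The test is an `OR` of $m^q$ conjunctions of $n$ thresholds. Its depth is $O(q\log m+\log n)$, and $k<n/\alpha$. □

**Remark 10** *The depth lower bounds of Theorems 4 and 9 lose only a factor $O(\log N)$, where $N$ is the number of input bits, if gates may compute arbitrary non-decreasing real functions of two arguments.*

These are the monotone real circuits of [11], which accept when the output exceeds a threshold. They can use $\min$, $\max$, sums, and products of non-negative numbers, at unlimited precision.

To prove the remark, walk down from the output as in [7], keeping $v(x)>v(y)$ at the current gate $v$. Move to the first child if it has this property, and otherwise to the second, which then must have it. A gate takes at most $2^N$ values, so each step compares two $N$-bit ranks $u$ and $u'$. We have

$$[u>u']=\sum_{i=1}^N[u_i=1]\,[u'_i=0]\,[u_{<i}=u'_{<i}].$$

An equality test has weight at most 1, being the average of $\chi(u_{<i})\chi(u'_{<i})$ over all sign functions $\chi$. The two branches therefore have weights at most $N$ and $N+1$. So depth $d$ gives a selector of weight at most $(2N+1)^d$, and both lower bounds used only the weight of the selector.

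## 4 The Monotone Size of Fractional Covering Problems

We now consider $n\times n$ matrices and circuits of any depth. We identify a matrix with its set of ones. Let $w$ be a positive integer, put $R=10w\lceil\log n\rceil$ and $k=(16Rw^2)^2$, and suppose that

$$n>64wR\,\alpha k .\tag{3}$$

To draw the matrix $A$, choose $k$ distinct columns uniformly. Then give each row, independently, a single 1 in a uniform one of these columns. Always $\mathrm{cov}(A)\le k$.

To draw $B_0$, fill each row with ones with probability $1/(2R)$, and add a *scattered* 1 at each position with probability $8w/n$, all independently. Let $B$ be the union of $R$ independent copies of $B_0$. Each row of $B$ is filled with probability between $1/3$ and $1/2$.

By Chernoff's bound, except with probability $e^{-n/16}+ne^{-2wR}\le3^{-w}/2$, at least $n/4$ rows are not filled and no column has more than $16wR$ scattered ones. In that case $\mathrm{cov}(B)\ge n/(64wR)>\alpha k$.

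A *minterm* of a monotone function is a minimal accepted set. Call a monotone function $f$ *saturated* if $f(C)=1$ for every set $C$ of at most $2w$ positions with $\Pr[f(C\cup B)=0]\le2^{-R}$.

**Lemma 11** *If $f$ is saturated, then the probability that $A$ contains a minterm of $f$ with size in $(w,2w]$ is at most $6w^22^{-w}$.*

*Proof:* Fix $\ell\in(w,2w]$, a set $J$ of columns and an integer $g$. Let $\mathcal F$ consist of the minterms of size $\ell$ that use exactly the columns of $J$ more than once, and that have $g$ positions in those columns. We may assume $|J|\le g/2\le w$.

Let $W$ contain each position $e$ independently, with probability $p_e=1/(2Rw)$ in the columns of $J$ and $p_e=8w/n$ elsewhere. A given row of $W$ meets $J$ with probability at most $1/(2R)$. We can therefore couple $W$ and $B_0$ so that $W\subseteq B_0$.

Write $p(S)=\prod_{e\in S}p_e$ and $u(S)=p(S)/(4w)^{|S|}$. We claim that $\sum_{T\in\mathcal F}u(T)\le1$.

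Suppose not, and take a maximal set $C$ with $\sum_{C\subseteq T\in\mathcal F}u(T\setminus C)>1$. It is a proper subset of a member of $\mathcal F$. Let $\mu$ be the distribution on the sets $T\setminus C$ in this sum that is proportional to $u$. By maximality, a sample from $\mu$ contains any given set $E$ with probability at most $u(E)$. The variable $X=\sum_S\mu(S)[S\subseteq W]/p(S)$ has mean 1, and

$$\mathsf E X^2=\mathop{\mathsf E}_{S,S'\sim\mu}\frac1{p(S\cap S')}\le\max_S\sum_{E\subseteq S}\frac{u(E)}{p(E)}\le\Big(1+\frac1{4w}\Big)^{2w}<2 .$$

Thus $\Pr[f(C\cup B_0)=1]\ge\Pr[X>0]\ge1/2$, and so $\Pr[f(C\cup B)=0]\le2^{-R}$. Saturation gives $f(C)=1$, which is impossible for a proper subset of a minterm. This proves the claim, that is,

$$|\mathcal F|\le(8Rw^2)^g(n/2)^{\ell-g}.$$

A member of $\mathcal F$ uses $|J|+\ell-g$ columns. It lies in $A$ with probability at most

$$(k/n)^{|J|+\ell-g}k^{-\ell}\le n^{-|J|-(\ell-g)}k^{-g/2}.$$

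So $A$ contains a member of $\mathcal F$ with probability at most $n^{-|J|}2^{-\ell}$. Sum over the at most $n^{|J|}$ sets $J$ of each size, the at most $6w^2$ pairs $(|J|,g)$, and all $\ell>w$. □

**Theorem 12** *For $1\le\alpha\le n$, monotone circuits that $\alpha$-approximate $\mathrm{cov}$ on $n\times n$ matrices require size $2^{\Omega((n/(\alpha\log^3n))^{1/8})}$.*

*Proof:* Unless the bound is a constant, (3) holds for some $w=\Theta((n/(\alpha\log^3n))^{1/8})$. Take a circuit with $S$ gates for threshold $k$. We approximate each gate by a monotone function whose minterms have size at most $w$. Inputs approximate themselves. At a gate we do the following.

1. Apply its operation to the approximators of its two children.
2. While some set $C$ violates saturation, add $C$ as a term.
3. Delete the minterms of size greater than $w$.

Adding $C$ to the current function $f$ changes its value on $B$ only if $f(C\cup B)=0$. At most $n^{6w}$ sets are added, so step 2 changes the value on $B$ with probability at most $n^{6w}2^{-R}\le n^{-4w}$. All minterms after step 2 have size at most $2w$. By Lemma 11, step 3 changes the value on $A$ with probability at most $6w^22^{-w}$.

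If the output approximator is identically zero, then on every $A$ some step 3 has changed a value. Hence $S\cdot6w^22^{-w}\ge1$.

Otherwise it has a minterm of size at most $w$, whose rows are all filled in $B$ with probability at least $3^{-w}$. The circuit accepts $B$ with probability at most $3^{-w}/2$, and only step 2 can increase a value. Hence $Sn^{-4w}\ge3^{-w}/2$.

In both cases $S=2^{\Omega(w)}$. □

## 5 Conclusions

Luby and Nisan's algorithm has no monotone counterpart, even if the ratio $1+\epsilon$ is relaxed to $n^{1-\delta}$, or to $n^{1/2-\delta}$ in the case of matching. Our lower bounds apply only to monotone computation, so they do not settle the question in [16] about fully NC approximation schemes.

Two gaps remain. Theorem 9 assumes $m\ge n^3$, and for square programs we have only the weaker depth bound implied by Theorem 12. Theorem 4 determines the depth of approximate matching, but we do not know whether its bound of $2^{\Omega(n/\alpha^2)}$ for formulas also holds for circuits.

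## References

[1] N. Alon and R.B. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica*, 7:1–22, 1987.

[2] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova, and D. Sokolov. Monotone circuit complexity of matching. Preprint, 2025.

[3] J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

[4] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity*, 10:139–154, 2001.

[5] M. Karchmer, E. Kushilevitz, and N. Nisan. Fractional covers and communication complexity. *SIAM Journal on Discrete Mathematics*, 8:76–92, 1995.

[6] M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM Journal on Discrete Mathematics*, 3:255–265, 1990.

[7] J. Krajíček. Interpolation by a game. *Mathematical Logic Quarterly*, 44:450–458, 1998.

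[8] N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures and Algorithms*, 34:368–394, 2009.

[9] M. Luby and N. Nisan. A parallel approximation algorithm for positive linear programming. In *Proceedings 25th ACM Symposium on Theory of Computing*, pages 448–457, 1993.

[10] T. Pitassi and R. Robere. Strongly exponential lower bounds for monotone computation. In *Proceedings 49th ACM Symposium on Theory of Computing*, 2017.

[11] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62:981–998, 1997.

[12] R. Raz and A. Wigderson. Monotone circuits for matching require linear depth. *Journal of the ACM*, 39:736–744, 1992.

[13] A.A. Razborov. Lower bounds on monotone complexity of the logical permanent. *Mathematical Notes*, 37:485–493, 1985.

[14] B. Rossman. The monotone complexity of $k$-clique on random graphs. *SIAM Journal on Computing*, 43:256–279, 2014.

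[15] A.A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40:1969–2000, 2011.

[16] L. Trevisan and F. Xhafa. The parallel complexity of positive linear programming. Technical report, Universitat Politècnica de Catalunya, September 1996.

[17] L.G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5:363–366, 1984.
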